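# A short proof of the adjacent-point theorem in MILP sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Boomsma and Nielsen express the sensitivity interval of an objective function coefficient in a mixed-integer linear program through the extreme nondominated points adjacent to the optimal solution. We give a short proof in their setting of rational data and nonnegative variables, by showing that the extreme nondominated points of all their auxiliary problems are the vertices of one polyhedron. The proof needs no distinction by signs and no boundedness assumption. If the variable in question is unbounded, their upper bound can be wrong; we determine exactly when, and give the correct value. The same two lemmas yield their theorem on simultaneous changes to several coefficients.

## 1 Introduction

Once a *mixed-integer linear programming (MILP)* problem has been solved, it is natural to ask how far the objective function coefficients may move before the solution ceases to be optimal. Andersen, Boomsma, and Nielsen [2023], hereafter ABN, answer this question by multi-objective optimization. This paper gives a simpler proof of their answer.

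Collecting integer and continuous variables in one vector, we write the problem as

$$\max\{cx \mid x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb Z^n\times\mathbb R^p\mid Ax\le b,\ x\ge0\}.$$

Our standing assumptions are those of ABN: the data $A,b,c$ are rational, and an optimal solution $x^*$ with value $\nu^*$ is given. The set $\mathcal X$ may be unbounded. For a nonempty set $K\subseteq\{1,\dots,n+p\}$ and $\Delta\in\mathbb R^K$, let $\nu_\Delta(x)=cx+\sum_{k\in K}\Delta_kx_k$. The *sensitivity region* is

$$\Omega=\{\Delta\in\mathbb R^K\mid \nu_\Delta(x)\le\nu_\Delta(x^*)\text{ for all }x\in\mathcal X\}.$$

ABN associate a problem with $|K|+1$ objectives with each sign pattern of the perturbed coefficients. Their main result, Theorem 2 of their paper, concerns $K=\{k\}$. It computes the interval $\Omega$ from the at most two extreme nondominated points adjacent to the image of $x^*$. The proof passes from feasible solutions to efficient solutions, then to extreme points, and finally to adjacent points. It uses three lemmas, a preliminary theorem and two corollaries, and it branches on the sign of $c_k$, on whether this sign changes, and on whether an efficient set is empty.

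We start instead from a single polyhedron that does not depend on the sign pattern, and show that its vertices are exactly the extreme nondominated points of all the auxiliary problems. For one coefficient, this polyhedron is the region below a concave graph. The theorem then follows because a local maximum of a concave function is global (Theorem 1).

The argument also shows that one entry of the original formula needs a correction, since the graph may end in a ray when $x_k$ is unbounded. Theorem 1 covers all instances, and Corollary 1 recovers the original formula in every instance in which it is true. For several coefficients, we prove Theorems 3 and 5 of ABN, which we extend to zero coefficients (Theorem 2). We also describe $\Omega$ by adjacent points and recession directions (Theorem 3).

Section 2 discusses earlier work, and Section 3 contains the two lemmas. Sections 4 and 5 treat one and several coefficients, respectively, and Section 6 concludes.

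## 2 Literature review

Following the edges of a polyhedron as the objective varies goes back to the parametric simplex method of Gass and Saaty [1955]. Geoffrion and Nauss [1977] treat parametric objectives in integer programming, and Yu and Zeleny [1976] link parametric and multi-objective linear programming. The survey by Nemesch, Ruzika, Thielen, and Wittmann [2025] covers this link in detail. Michini and Wang [2026] give a recent treatment in terms of normal cones.

The literature closest to our argument concerns weight set decomposition. Przybylski, Gandibleux, and Ehrgott [2010] describe the weights for which a point is optimal by means of extreme nondominated points and their adjacency. Bachtler [2026] gives general proofs of such results, assuming in particular that every nonnegative weighted sum has an optimal solution. His Lemmas 2.1 and 3.14 are counterparts of our Lemma 2 for a single sign pattern. In the setting of ABN, the weighted sums may be unbounded and several sign patterns must be combined.

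Our tools are classical. The linear program in Lemma 1 is the efficiency test of Ecker and Kouada [1975] and Benson [1978]. The concave curve through the extreme points already appears in the last step of the proof of ABN, where its concavity is quoted as known. Our contribution is to construct this curve directly from $\mathcal X$, which makes the preceding reductions unnecessary. We know of no other proof of their theorem.

## 3 Multi-objective optimization

Let $\mathcal R=\{r\in\mathbb R^{n+p}\mid Ar\le0,\ r\ge0\}$. Adding an integer vector of $\mathcal R$ to a feasible solution preserves feasibility. Besides elementary facts on polyhedra and linear programming, we use only the theorem of Meyer [1974] that *$\operatorname{conv}\mathcal X$ is a polyhedron with recession cone $\mathcal R$*. Its short proof is recalled in Appendix A.

Let $z:\mathbb R^{n+p}\to\mathbb R^q$ be a rational linear map, and consider the problem $\max\{z(x)\mid x\in\mathcal X\}$.

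**Definition 1.** A point $x'$ *dominates* $x$ if $z(x')\ge z(x)$ and $z(x')\ne z(x)$. A solution $x\in\mathcal X$ is *efficient*, and $z(x)$ is *nondominated*, if no point of $\mathcal X$ dominates $x$. Let $\mathcal Z_N$ be the set of nondominated points and put $\mathcal Z^{\le}=\operatorname{conv}\mathcal Z_N-\mathbb R^q_+$. A nondominated point is *extreme* if it is an extreme point of $\mathcal Z^{\le}$.

**Lemma 1.** *If an efficient solution exists, then $z(\mathcal X)\subseteq\mathcal Z^{\le}$.*

*Proof.* Given $\hat x\in\mathcal X$, consider the feasible linear program

$$\max\Big\{\sum_{i=1}^q z_i(x)\ \Big|\ x\in\operatorname{conv}\mathcal X,\ z(x)\ge z(\hat x)\Big\}.$$

If it were unbounded, some $r\in\mathcal R$ would satisfy $z(r)\ge0$ and $z(r)\neq0$. By rationality we could take $r$ integer, and every $x\in\mathcal X$ would be dominated by $x+r\in\mathcal X$. Hence there is an optimal solution $\bar x$, and no point of $\operatorname{conv}\mathcal X$ dominates it. Write $\bar x$ as a convex combination, with positive coefficients, of points of $\mathcal X$. Each of them is efficient, since replacing it by a dominating solution would give a point dominating $\bar x$. Thus $z(\hat x)\le z(\bar x)\in\operatorname{conv}\mathcal Z_N$. $\square$

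We now introduce the auxiliary problems. Put

$$\rho(x)=\sum_{i\notin K}c_ix_i,\qquad \pi(x)=\big((x_k)_{k\in K},\,\rho(x)\big),\qquad v^*=\pi(x^*).$$

Let $\gamma_k=c_k$ if $c_k\ne0$, and $\gamma_k=1$ otherwise. For $\theta\in\{+1,-1\}^K$, the problem $\Pi^\theta$ has feasible set $\mathcal X$ and objective vector

$$z^\theta(x)=\big((\theta_k\gamma_kx_k)_{k\in K},\,\rho(x)\big)=D_\theta\,\pi(x),$$

where $D_\theta$ is the invertible diagonal matrix with entries $\theta_k\gamma_k$, $k\in K$, and $1$. These are the problems used by ABN. We write $\mathcal Z_\theta^{\le}$ for the set $\mathcal Z^\le$ of $\Pi^\theta$, and collect all extreme nondominated points in common coordinates:

$$\mathcal E=\{v\mid D_\theta v\text{ is an extreme nondominated point of }\Pi^\theta\text{ for some }\theta\}.$$

With $e=(0,\dots,0,1)$, define the polyhedron

$$\mathcal P=\operatorname{conv}\pi(\mathcal X)-\mathbb R_+e.$$

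For $(s,t)\in\mathbb R^K\times\mathbb R$, let $\ell_\Delta(s,t)=\sum_{k\in K}(c_k+\Delta_k)s_k+t$. Since $\nu_\Delta=\ell_\Delta\circ\pi$ and $\ell_\Delta(e)=1$,

$$\Delta\in\Omega\quad\Longleftrightarrow\quad v^*\text{ maximizes }\ell_\Delta\text{ over }\mathcal P.\tag{1}$$

The inequalities $s\ge0$ and $\ell_0(s,t)\le\nu^*$ hold on $\mathcal P$, so $\mathcal P$ contains no line.

**Lemma 2.** *The set $\mathcal E$ is the set of vertices of $\mathcal P$.*

*Proof.* Let $D_\theta v$ be an extreme nondominated point of $\Pi^\theta$. By Lemma 1, $D_\theta v\in D_\theta\mathcal P\subseteq\mathcal Z^{\le}_\theta$. Being extreme in the larger set, this point is extreme in the smaller one, so $v$ is a vertex of $\mathcal P$.

Conversely, let $v$ be a vertex of $\mathcal P$. By the definition of $\mathcal P$, it lies in $\pi(\mathcal X)$. The linear functions with $v$ as their unique maximizer over $\mathcal P$ form a nonempty open set, so one of them has no zero coefficient. Its last coefficient is positive because $v-e\in\mathcal P$. For a suitable $\theta$, it therefore has the form $u\mapsto w\cdot D_\theta u$ with all weights $w_i$ positive. Consequently $D_\theta v$ is nondominated and is the unique maximizer of $w\cdot z$ over $\mathcal Z^{\le}_\theta$, so it is extreme. $\square$

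**Example 1.** The running example of ABN maximizes $3x_1+x_2+x_3$ subject to

$$2x_1+x_2+x_3\le5,\quad 2x_2-x_3\le3,\quad x_1-x_2+2x_3\le3,\quad x\ge0,\quad x_1\in\mathbb Z,$$

with $x^*=(2,\frac13,\frac23)$. For $K=\{2\}$, the vertices of $\mathcal P$ are

$$(0,\tfrac{13}2),\quad v^*=(\tfrac13,\tfrac{20}3),\quad(1,6),\quad(2,4),\quad(\tfrac83,\tfrac73).$$

The first two arise from $\theta=-1$ and the last four from $\theta=+1$. The point $v^*$ is at least as good as both of its neighbors exactly when $-\frac32\le\Delta\le0$. $\square$

## 4 Varying one objective function coefficient

In this section $K=\{k\}$. We prove the main theorem in Subsection 4.1 and compare it with the original statement in Subsection 4.2.

### 4.1 The sensitivity interval

For $v=(s,t)$ with $s\ne x_k^*$, let $\beta(v)$ be the change at which $v$ and $v^*$ break even:

$$\beta(v)=\frac{\nu^*-c_ks-t}{s-x_k^*},\qquad\text{so that}\qquad \ell_\Delta(v)-\ell_\Delta(v^*)=(s-x_k^*)(\Delta-\beta(v)).\tag{2}$$

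Further, let

$$\mu=\min\{-cr\mid r\in\mathcal R,\ r_k=1\},$$

where $\min\emptyset=+\infty$. The optimality of $x^*$ gives $\mu\ge0$. Moreover, $\mu=+\infty$ exactly when $x_k$ is bounded on $\mathcal X$.

**Theorem 1.** *Let $K=\{k\}$, with $c_k$ of either sign or zero. The set $\mathcal E\cup\{v^*\}$ is finite, and its points have distinct first coordinates. Order it by increasing first coordinate, and let $v^L$ and $v^R$ be the predecessor and the successor of $v^*$. Then $\Omega=\{\Delta\in\mathbb R\mid lb\le\Delta\le ub\}$, where*

$$lb=\begin{cases}\beta(v^L),&\text{if }v^L\text{ exists},\\-\infty,&\text{otherwise},\end{cases}\qquad ub=\begin{cases}\beta(v^R),&\text{if }v^R\text{ exists},\\ \mu,&\text{otherwise}.\end{cases}$$

*Proof.* The polyhedron $\mathcal P\subseteq\mathbb R^2$ is the region on and below the graph of a concave piecewise linear function $f$, defined on a closed subinterval of $[0,\infty)$. The point $v^*$ lies on the graph because it maximizes $\ell_0$. By Lemma 2, $\mathcal E$ consists of the breakpoints and endpoints of the graph. This proves the first claim.

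By (1), $\Delta\in\Omega$ if and only if $x_k^*$ maximizes the concave function $(c_k+\Delta)s+f(s)$. Equivalently, $\ell_\Delta$ does not increase along the at most two straight pieces of the graph that leave $v^*$. A piece to the left ends at $v^L$, and by (2) it gives the condition $\Delta\ge\beta(v^L)$. A bounded piece to the right ends at $v^R$ and gives $\Delta\le\beta(v^R)$.

Suppose that $v^R$ does not exist. If there is no piece to the right, then $x_k$ is bounded and $ub=+\infty=\mu$. Otherwise the piece is a ray. The recession cone of $\mathcal P$ is $\pi(\mathcal R)-\mathbb R_+e$, so the ray has slope $\max\{\rho(r)\mid r\in\mathcal R,\ r_k=1\}=-c_k-\mu$ and gives $\Delta\le\mu$. $\square$

### 4.2 The original formula

Let $c_k\ne0$, and let $\Pi^+$ and $\Pi^-$ be the two auxiliary problems. The ordered set in Theorem 2 of ABN is $\mathcal E\cup\{v^*\}$ with the first coordinate multiplied by $c_k$, and their bound associated with a point is $\beta$. They denote the points contributed by $\Pi^-$ by $\mathcal Z_e^-$. As in their Table 2 and their proof, these are the extreme nondominated points of $\Pi^-$, reflected into the objective space of $\Pi^+$.

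In our notation, their ten cases say that $lb=\beta(v^L)$ and $ub=\beta(v^R)$ whenever the respective neighbor exists, and that the bound for a missing neighbor is

$$lb=\begin{cases}-c_k,&\text{if }c_k>0,\ \mathcal Z_e^-=\emptyset,\\-\infty,&\text{otherwise},\end{cases}\qquad ub=\begin{cases}-c_k,&\text{if }c_k<0,\ \mathcal Z_e^-=\emptyset,\\+\infty,&\text{otherwise}.\end{cases}\tag{3}$$

**Example 2.** Maximize $x_1-2x_2$ subject to $x_1\le x_2$ and $x\in\mathbb Z^2_+$, with $x^*=(0,0)$ and $k=1$. Then $\mathcal P=\{(s,t)\mid s\ge0,\ t\le-2s\}$ and $\mathcal E=\{v^*\}$, so (3) gives $ub=+\infty$. However, the solution $(1,1)$ is better than $x^*$ for every $\Delta>1$. The correct bound is $\mu=1$. $\square$

A sloping ray through $v^*$, as in this example, is the only obstruction.

**Corollary 1.** *Assume that $c_k\ne0$. The lower bound in Theorem 2 of ABN is always correct. The upper bound is correct if and only if $v^R$ exists or $\mu\in\{-c_k,+\infty\}$. In particular, both are correct if $x_k$ is bounded on $\mathcal X$.*

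*Proof.* We need only compare (3) with Theorem 1. The leftmost vertex of $\mathcal P$ uniquely maximizes $\ell_\Delta$ for all sufficiently negative $\Delta$. If $c_k>0$, the weighted-sum argument of Lemma 2 therefore shows that $\mathcal Z_e^-\ne\emptyset$. So (3) always gives $lb=-\infty$, as required.

The upper bound in (3) can equal $\mu$ only if $\mu\in\{-c_k,+\infty\}$. If $\mu=+\infty$ and $c_k<0$, the rightmost vertex shows in the same way that $\mathcal Z_e^-\ne\emptyset$. Hence (3) gives $+\infty$ whenever $\mu=+\infty$. If $\mu=-c_k$, then $c_k<0$, and $\mathcal R$ contains an integer vector $r$ with $r_k>0$ and $\rho(r)=0$. In $\Pi^-$, every solution $x$ is then dominated by $x+r$. Hence $\mathcal Z_e^-=\emptyset$, and (3) gives $-c_k$. $\square$

## 5 Varying several objective function coefficients

We return to an arbitrary set $K$.

### 5.1 Efficient solutions

Let $\mathcal X_E^\theta$ be the set of efficient solutions of $\Pi^\theta$, and put

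$$W^\theta=\{\Delta\in\mathbb R^K\mid\theta_k\gamma_k(c_k+\Delta_k)\ge0\text{ for all }k\in K\}.$$

Following ABN, let $\Omega^\theta=\emptyset$ if $\mathcal X^\theta_E=\emptyset$, and otherwise

$$\Omega^\theta=\{\Delta\in W^\theta\mid\nu_\Delta(x)\le\nu_\Delta(x^*)\text{ for all }x\in\mathcal X_E^\theta\}.$$

Keeping only one solution for each nondominated point, as they do, gives the same set.

The next result contains their Theorems 3 and 5. Their argument for these is already short, but it takes for granted that suitable efficient solutions exist. The proof below supplies this step and treats all sign patterns together.

**Theorem 2.** *If $\mathcal X_E^\theta\ne\emptyset$, then $\Omega^\theta=\Omega\cap W^\theta$. Moreover, $\Omega=\bigcup_\theta\Omega^\theta$.*

*Proof.* For $\Delta\in W^\theta$ we have $\nu_\Delta=w\cdot z^\theta$ with $w\ge0$. If $w\cdot z\le\nu_\Delta(x^*)$ holds for all nondominated points of $\Pi^\theta$, then it holds on $\mathcal Z_\theta^\le$, and by Lemma 1 on $z^\theta(\mathcal X)$. This proves the first claim, and hence $\bigcup_\theta\Omega^\theta\subseteq\Omega$.

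Given $\Delta\in\Omega$, decrease all its coordinates slightly to obtain $\Delta'$ such that no $c_k+\Delta_k'$ is zero and $\Delta,\Delta'$ lie in a common set $W^\theta$. Since $x\ge0$, we have $\nu_{\Delta'}\le\nu_\Delta\le\nu_\Delta(x^*)$ on $\mathcal X$. Thus $\nu_{\Delta'}$ attains its maximum on the polyhedron $\operatorname{conv}\mathcal X$, and therefore on $\mathcal X$. As $\nu_{\Delta'}$ is a combination of the objectives of $\Pi^\theta$ with positive weights, a maximizer is efficient. Hence $\mathcal X_E^\theta\ne\emptyset$ and $\Delta\in\Omega^\theta$. $\square$

If $\mathcal X$ is bounded, Lemma 1 shows that $\mathcal Z_\theta^\le$ is the sum of a polytope and the nonpositive orthant. It then suffices to test its vertices in the first paragraph of the proof, so the extreme nondominated points alone determine $\Omega^\theta$. Theorem 1 and Proposition 1 of ABN follow from the case $|K|=1$ of Theorem 2, see Appendix B.

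### 5.2 Adjacent extreme points

The introduction of ABN also announces a description by adjacent points for several coefficients. Call $v\in\mathcal E\setminus\{v^*\}$ *adjacent* to $v^*$ if some $\ell_\Delta$ is maximized over $\mathcal P$ at both $v$ and $v^*$. Such a point shares a facet of $\mathcal P$ with $v^*$. Define the convex set

$$B=\{\Delta\in\mathbb R^K\mid\nu_\Delta(r)\le0\text{ for all }r\in\mathcal R\},$$

which consists of the changes for which $\nu_\Delta$ is bounded above on $\mathcal X$. If the variables $x_k$, $k\in K$, are bounded on $\mathcal X$, then $B=\mathbb R^K$.

**Theorem 3.** *The sensitivity region is*

$$\Omega=\{\Delta\in B\mid\ell_\Delta(v)\le\ell_\Delta(v^*)\text{ for all }v\in\mathcal E\text{ adjacent to }v^*\}.$$

*Proof.* The conditions are necessary by (1). For $\Delta\in B$, the function $\ell_\Delta$ attains its maximum over $\mathcal P$ at a vertex. By Lemma 2, $\Omega$ is therefore cut out of $B$ by the finitely many inequalities $\ell_\Delta(v)\le\ell_\Delta(v^*)$, $v\in\mathcal E$, each affine in $\Delta$.

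Let $\Delta\in B\setminus\Omega$. The segment from $0\in\Omega$ to $\Delta$ lies in $B$. At its last point in $\Omega$, one of the inequalities violated by $\Delta$ is tight. The corresponding $v$ is adjacent to $v^*$, so $\Delta$ violates the stated conditions. $\square$

## 6 Conclusions

After a diagonal change of coordinates, the extreme nondominated points of the $2^{|K|}$ auxiliary problems are the vertices of one polyhedron. This reduces the adjacent-point theorem to the local optimality test for a concave function of one variable. It also shows what the extreme points can miss when a variable is unbounded, namely a ray. For one coefficient, a single linear program supplies the missing bound.

## Appendices

### A Proof of Meyer's theorem

We recall the standard argument. By the Minkowski–Weyl theorem and rationality, $\{x\in\mathbb R^{n+p}\mid Ax\le b,\ x\ge0\}=Q+\mathcal R$, where $Q$ is a polytope and $\mathcal R$ is generated by integer vectors $r^1,\dots,r^J$. Let $\mathcal Y=\mathcal X\cap(Q+\sum_j[0,1]r^j)$. Its integer variables take finitely many values, so $\mathcal Y$ is a finite union of polytopes. Rounding down the multipliers of the $r^j$ shows that $\mathcal X=\mathcal Y+\sum_j\mathbb Z_+r^j$. Hence $\operatorname{conv}\mathcal X=\operatorname{conv}\mathcal Y+\mathcal R$, and $\operatorname{conv}\mathcal Y$ is a polytope. $\square$

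### B The sensitivity interval in terms of efficient solutions

Let $K=\{k\}$, and let $[lb^\theta,ub^\theta]\supseteq\Omega$ be the interval of changes for which no solution in $\mathcal X_E^\theta$ is better than $x^*$. The half-lines $W^+$ and $W^-$ meet at $-c_k$. By Theorem 2, $\Omega$ agrees with $[lb^\theta,ub^\theta]$ on $W^\theta$ if $\mathcal X_E^\theta\ne\emptyset$, and it misses the interior of $W^\theta$ otherwise.

If $c_k=0$, the half-lines meet at $0\in\Omega$. Thus $ub=ub^+$ if $\mathcal X_E^+\ne\emptyset$ and $ub=0$ otherwise. Likewise, $lb=lb^-$ if $\mathcal X_E^-\neq\emptyset$ and $lb=0$ otherwise. This is Proposition 1 of ABN.

If $c_k>0$, then $0$ is interior to $W^+=[-c_k,\infty)$, so $\mathcal X_E^+\ne\emptyset$ and $ub=ub^+$. If $lb^+\ge-c_k$, then $lb=lb^+$. Otherwise $-c_k\in\Omega$, and $lb$ equals $lb^-$ or $-c_k$ according to whether $\mathcal X_E^-$ is nonempty or empty. For $c_k<0$, the two bounds exchange roles. This is Theorem 1 of ABN.
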